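# Do Strong Limits for Source Recovery Need a Typical Set?

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the strong lower bounds of Mitliagkas and Vishwanath for compressive sensing, matrix completion and Gaussian model selection. The usual argument, with its threshold, typical set and tail bound, is replaced by one application of the triangle inequality.**

**For the worst-case probability of error, the bounds follow under the original hypotheses. For the average probability of error, the original claim is false as stated. The same inequality proves it with a correction term, which affects only the constant whenever the original proof is valid, and which cannot be removed in general.**

## I. Introduction

A strong limit for a recovery problem says that, with too few samples, every algorithm fails with probability close to one. Mitliagkas and Vishwanath [1] state such limits for compressive sensing, matrix completion and model selection. Their three theorems have a common form. Let $n$ be the number of samples, $R$ the logarithm of the number of equally likely answers, and $C$ a Gaussian upper bound on the mutual information between source and samples. They claim that, for a constant $A$,

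$$P_e \ge 1-\frac{nA}{(R-C)^2}-2^{R-C}. \tag{1}$$

For the first two classes they also state that, for all $\alpha,\gamma>0$,

$$R>C+\gamma n^{1/2+\alpha}\quad\Longrightarrow\quad P_e\to1. \tag{2}$$

The bound concerns $R>C$, where the last term of (1) exceeds one, so its exponent is misprinted. Our bounds have no such term, and therefore do not depend on how it is corrected.

There is also a substantive difficulty. The proof in [1] treats the average probability of error, and for that criterion (2) is false under the stated hypotheses. The proof uses an average over all source values as though it held for each one. We therefore treat both standard error criteria.

The main results of this paper are:

- For the worst-case error, (1) and (2) hold with no added hypothesis. In compressive sensing and matrix completion one may take $A=3$, and the source need not be bounded.
- For the average error, (1) holds with $\sqrt{nA}$ increased by an explicit quantity $\Delta$. Whenever the moment assertions made in [1] are true, $\Delta=O(\sqrt n)$, and both (1) and (2) follow. The order-wise sample bounds of [1] follow from boundedness conditions alone.
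- For the average error, (2) holds if $\Delta=o(n^{1/2+\alpha})$. For each $\alpha\in(0,1/2]$, it can fail if $o$ is replaced by $O$.

Section II reviews earlier methods and states the inequality that replaces them. Sections III, IV and V treat the three classes, and Section VI concludes. The proofs are in the Appendix, and no result from information theory is assumed in them.

### A. Notation

Logarithms are natural. Passing to bits multiplies $A$ by $(\log_2e)^2$. We write $u_+=\max(u,0)$, $M^t$ for a transpose, $|x|$ for Euclidean length, and $\|U\|=(\mathbb E U^2)^{1/2}$ for a real random variable $U$.

The answer $T$ is a function of the source $S$ and lies in a finite set $\mathcal T$. As in the theorems of [1], $T$ is uniform and $R=\log|\mathcal T|$. We use only that $\Pr[T=t]\le e^{-R}$ for all $t$, so nonuniform priors are also covered. An algorithm $g$, possibly randomized, sees the samples $Y$ and succeeds on the event $G=\{g(Y)=T\}$. Its average and worst-case error probabilities are

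$$P_e=1-\Pr[G],\qquad P_e^{\max}=1-\inf_s\Pr[G\mid S=s].$$

## II. Strong Bounds: Background

Suppose that $Y$ has a positive conditional density $p(y|s)$, and let $q$ be any positive probability density. Define

$$L=\log\frac{p(Y|S)}{q(Y)},\qquad D=\mathbb E[L\mid S],\qquad V=\mathbb E(L-D)^2, \tag{3}$$

all assumed finite. Note that $D$ is a random variable, since it depends on the source.

The classical proof of a strong converse is due to Wolfowitz [2], and [1] follows Gallager's version [3]. One chooses a threshold for $L$ and splits $G$ according to whether it is exceeded. One part is bounded by a change of measure and the other by Chebyshev's inequality. Finally, the threshold is tuned. Modern forms appear in [4], [5], and [6] applies the method to support recovery.

For the worst-case error, Augustin's method lets the threshold depend on the source. From it, Polyanskiy and Verdú [7, Corollary 3] obtain, for deterministic codes,

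$$R-\mathbb ED\le\sqrt{\frac{2\sup_s\operatorname{var}(L\mid S=s)}{1-P_e^{\max}}}+\log\frac{2}{1-P_e^{\max}}.$$

This is the closest earlier result to ours. Another route passes through Rényi divergences [8], [9]. Its first step can be done in one line [10], but to reach (2) one must then evaluate the divergence, estimate it near order one, and choose the order. Conditioning on success [11] and reverse hypercontractivity [12] give further proofs.

We use the following inequality instead.

*Lemma 1:* Every algorithm satisfies

$$\big\|1_G\,(R-D)_+\big\|\le1+\sqrt V. \tag{4}$$

Consequently, for any number $C<R$, with $\Delta=\|(D-C)_+\|$,

$$(R-C)\sqrt{1-P_e^{\max}}\le1+\sqrt V\qquad\text{if }\mathbb ED\le C, \tag{5}$$

$$(R-C)\sqrt{1-P_e}\le1+\sqrt V+\Delta. \tag{6}$$

The proof keeps the classical change of measure to $q$. It has no threshold, splitting, tail bound or parameter to optimize, and it handles both error criteria at once. It also needs only the average variance $V$, which is the quantity that a covariance constraint controls. We are not aware of an earlier statement of (4).

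The term $\Delta$ locates the gap in [1]. That proof asserts that $L$ has mean $C$ and variance $O(n)$. If this holds conditionally on each source value, then $\Delta=0$. If it holds under the joint law, then $\Delta^2\le\operatorname{var}D\le\operatorname{var}L=O(n)$. In either case (6) gives (1) and (2). However, neither version follows from a covariance bound and bounded source values.

This obstruction is known for the Gaussian channel. When power is constrained only on average over the codebook, the strong converse fails for the average error [13, Theorem 77] but holds for the maximal error [14, Section II]. A bound on $\Delta$ plays a role similar to the constraint on the variance of the power in [15].

## III. Class 1: Compressive Sensing

### A. Problem Setting

The samples are

$$Y=XS+W, \tag{7}$$

where $X$ is a known $n\times p$ matrix and $W\sim\mathcal N(0,I)$ is independent of $S$. The answer $T$ is the support of $S$. It is uniform over the sets of size $k$, so $R=\log\binom pk$.

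Assume that $\mathbb E[SS^t]\preceq Q$, and write $x=XS$. If $Q$ bounds only the centered covariance, subtract the known vector $X\,\mathbb ES$ from both $Y$ and $x$.

### B. Analysis

Put $K=XQX^t$ and $B=(I+K)^{-1}$, and define

$$C_{cs}=\tfrac12\log\det(I+K),\qquad \Delta=\tfrac12\big\|\big(x^tBx-\operatorname{tr}BK\big)_+\big\|. \tag{8}$$

*Theorem 1:* If $R>C_{cs}$, every algorithm for (7) satisfies

$$P_e^{\max}\ge1-\frac{3n}{(R-C_{cs})^2}, \tag{9}$$

$$P_e\ge1-\frac{(\sqrt{3n}+\Delta)^2}{(R-C_{cs})^2}. \tag{10}$$

In particular, if $R>C_{cs}+\gamma n^{1/2+\alpha}$ for fixed $\alpha,\gamma>0$, then $P_e^{\max}\to1$. If also $\Delta=o(n^{1/2+\alpha})$, then $P_e\to1$.

Moreover, if $|x|^2\le nP$ almost surely and $R>\frac n2\log(1+P)$, then, whatever the value of $\Delta$,

$$P_e\ge1-\frac{3n}{\big(R-\frac n2\log(1+P)\big)^2}. \tag{11}$$

To express this in system parameters, fix $P,\delta>0$. By (11), $P_e\to1$ whenever $R\to\infty$ and $n\le(2-\delta)R/\log(1+P)$. Since $R\ge k\log(p/k)$, bounded noiseless measurements give the strong limit $n=\Omega(k\log(p/k))$.

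The condition on $\Delta$ cannot be relaxed.

*Proposition 1:* For each $\alpha\in(0,1/2]$, there are problems of the form (7), with $|S_i|\le2$, $|X_{ij}|\le1$ and $Q=\mathbb E[SS^t]$, for which

$$R>C_{cs}+n^{1/2+\alpha}/24,\qquad\Delta=O(n^{1/2+\alpha}),$$

and yet some algorithm has $\limsup P_e\le39/40$.

## IV. Class 2: Matrix Completion

### A. Problem Setting

The source is an $m\times m$ matrix of rank $r$, and $T$ is its quantization to a finite set. A list $Z$ of $n$ random positions is drawn and revealed to the algorithm, which observes

$$Y=S_Z+W. \tag{12}$$

Here $S$, $Z$ and $W\sim\mathcal N(0,I)$ are independent. For a fixed list $z$, the covariance constraint reads $\mathbb E[S_zS_z^t]\preceq Q_z$, with centering handled as before.

### B. Analysis

The quantity $C_{mr}=\frac12\log\det(I+Q_z)$ of [1] depends on $z$, so the theorem is stated for each $z$. Define $\Delta$ by (8), with $x=S_z$ and $K=Q_z$.

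*Theorem 2:* Conditionally on $Z=z$, if $R>C_{mr}$, every algorithm for (12) satisfies

$$P_e^{\max}\ge1-\frac{3n}{(R-C_{mr})^2},\qquad P_e\ge1-\frac{(\sqrt{3n}+\Delta)^2}{(R-C_{mr})^2}.$$

The limiting conclusions of Theorem 1 therefore hold with $C_{mr}$ in place of $C_{cs}$. Moreover, if the entries of $S$ lie in $[-b,b]$ and $R>\frac n2\log(1+b^2)$, then (11) holds with $P=b^2$, both for each $z$ and on average over $Z$.

For the quantizations considered in [1], $R=\Theta(rm)$. The last assertion then gives the strong limit $n=\Omega(rm)$ for the average error, under the boundedness assumption of [1].

## V. Class 3: Gaussian Model Selection

### A. Problem Setting

The source is a random positive definite $p\times p$ matrix $\Gamma$. Given $\Gamma$, the samples $Y_1,\dots,Y_n$ are independent with law $\mathcal N(0,\Gamma)$. The answer $T$ is the graph of nonzero off-diagonal entries of $\Gamma^{-1}$, or any other finite-valued function of $\Gamma$.

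### B. Analysis

Put $\bar\Gamma=\mathbb E\Gamma$ and

$$C_{gm}=\frac n2\big(\log\det\bar\Gamma-\mathbb E\log\det\Gamma\big). \tag{13}$$

The expression printed in [1] omits the factor $n$ and the factor $\frac12$ on the second term. Both are needed, because the information bound must account for all $n$ samples and must not change when they are rescaled.

Let $M=\Gamma^{1/2}\bar\Gamma^{-1}\Gamma^{1/2}$, and define

$$d=\tfrac12(\operatorname{tr}M-p-\log\det M),\qquad v=\tfrac12\mathbb E\operatorname{tr}\big[(M-I)^2\big].$$

We assume that $\bar\Gamma$, $C_{gm}$ and $v$ are finite.

*Theorem 3:* Let $A=(1+\sqrt v)^2$ and $\Delta=n\|(d-\mathbb Ed)_+\|$. If $R>C_{gm}$, every selection algorithm satisfies

$$P_e^{\max}\ge1-\frac{nA}{(R-C_{gm})^2},\qquad P_e\ge1-\frac{(\sqrt{nA}+\Delta)^2}{(R-C_{gm})^2}.$$

If $\Gamma$ is obtained from one model by a uniformly random relabeling of the vertices, then $\Delta=0$. Moreover, for any prior, if $d\le d_0$ almost surely and $R>nd_0$, then $P_e\ge1-nA/(R-nd_0)^2$.

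When the per-sample quantities $d$ and $v$ stay bounded, this gives the strong limit $n=\Omega(\log|\mathcal T|)$.

## VI. Conclusion

A strong limit for each of the three classes takes two steps:

- Compute the conditional mean and variance of a Gaussian quadratic form.
- Apply the triangle inequality, in the form of Lemma 1.

The worst-case error depends on the conditional mean $D$ only through $\mathbb ED$. The average error is also sensitive to how far $D$ rises above $C$, and $\Delta$ accounts for this.

## VII. Appendix

### A. Proof of Lemma 1

Multiplication by $e^{-L}$ replaces $p(y|s)$ with $q(y)$. Hence

$$\big\|1_G\,e^{(R-L)/2}\big\|^2=e^R\int\Pr[T=g(y)]\,q(y)\,dy\le1. \tag{14}$$

Write $R-D=(R-L)+(L-D)$. Since $u\le e^{u/2}$ for every real $u$,

$$1_G\,(R-D)_+\le1_G\,e^{(R-L)/2}+|L-D|.$$

Taking norms gives (4).

Since $D$ is a function of $S$, the left side of (4) is at least $\sqrt{1-P_e^{\max}}\,\|(R-D)_+\|$. Also $\|(R-D)_+\|\ge R-\mathbb ED$. This proves (5).

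For (6), multiply $R-C\le(R-D)_++(D-C)_+$ by $1_G$ and take norms. ∎

*Remark:* The appendix of [1] also states a bound with a free parameter. It is not needed here, but it follows in the same way. For $\tau>0$, apply $2+u\le2e^{u/2}$ at $u=C+\tau-L$, multiply by $1_G$ and take norms. By (14),

$$(2+\tau)\sqrt{1-P_e}\le2e^{(C+\tau-R)/2}+\sqrt V+\Delta.$$

Thus $1-P_e\le\max\{e^{C+\tau-R},(\sqrt V+\Delta)^2/\tau^2\}$. For $\tau=n\epsilon$ and $\Delta=0$, this is the bound of [1] with a maximum in place of a sum.

### B. Proof of Theorems 1 & 2

For $W\sim\mathcal N(0,I)$, a vector $a$ and a symmetric matrix $H$,

$$\operatorname{var}\big(a^tW+\tfrac12W^tHW\big)=|a|^2+\tfrac12\operatorname{tr}H^2. \tag{15}$$

This holds because the variables $W_i$, $W_iW_j$ for $i<j$, and $(W_i^2-1)/\sqrt2$ are centered and orthonormal.

In both problems, after conditioning on $Z$ in the second, $Y=x+W$ with $\mathbb E[xx^t]\preceq K$. Take $q=\mathcal N(0,I+K)$. Put $C=\frac12\log\det(I+K)$ and $H=I-B=BK$. Then

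$$L=C+\tfrac12\big(Y^tBY-|W|^2\big)=C+\tfrac12x^tBx+x^tBW-\tfrac12W^tHW.$$

Hence $D=C+\frac12(x^tBx-\operatorname{tr}BK)$. It follows that $\mathbb ED\le C$, and that the $\Delta$ of Lemma 1 is the one in (8). By (15),

$$V=\mathbb E|Bx|^2+\tfrac12\operatorname{tr}H^2\le\operatorname{tr}\big(BKB+\tfrac12H^2\big)=\tfrac12\operatorname{tr}(I-B^2)\le\frac n2. \tag{16}$$

The expression $\frac12\operatorname{tr}(I-B^2)$ is the usual Gaussian channel dispersion [5]. Since $1+\sqrt{n/2}\le\sqrt{3n}$, inequalities (5) and (6) give (9) and (10), and their counterparts in Theorem 2.

For (11), take $K=PI$ in the same calculation. The hypothesis $|x|^2\le nP$ gives $x^tBx\le\operatorname{tr}BK$ and $|Bx|^2\le\operatorname{tr}BKB$. So $\Delta=0$ for this choice of $q$, (16) still holds, and (6) applies. In matrix completion, $|S_z|^2\le nb^2$ for every $z$, so the resulting bound can be averaged over $Z$. ∎

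### C. Proof of Theorem 3

Let $q$ be the law of $n$ independent $\mathcal N(0,\bar\Gamma)$ vectors. Write $Y_i=\Gamma^{1/2}W_i$, where the $W_i$ are independent standard Gaussian vectors, independent of $\Gamma$. Then

$$L=\frac12\sum_{i=1}^n\big(W_i^t(M-I)W_i-\log\det M\big).$$

Thus $D=nd$, and $V=nv$ by (15). Since $\mathbb E\operatorname{tr}M=\operatorname{tr}(\bar\Gamma^{-1}\mathbb E\Gamma)=p$, we have $\mathbb ED=C_{gm}$. As $1+\sqrt{nv}\le\sqrt{nA}$, the two displayed bounds follow from (5) and (6). The last assertion is (6) with $C=nd_0$.

Under random relabeling, $\bar\Gamma$ commutes with every permutation matrix. All values of $M$ are then conjugate, so $d$ is constant and $\Delta=0$. ∎

### D. Proof of Proposition 1 & Related Examples

This subsection is not used in the proofs above. It shows that $\Delta$ cannot be omitted in any of the three classes. The examples adapt the on-off construction of [13, Theorem 77].

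By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. Greedy selection, as in the Gilbert–Varshamov bound, therefore gives $J=\lceil e^{N/8}\rceil$ sign vectors $u_1,\dots,u_J$ at mutual distance at least $N/4$. Let $T$ be uniform on $\{1,\dots,J\}$. Independently, let $\xi=2$ with probability $1/40$ and $\xi=1/4$ otherwise. Then $R\ge N/8$ and $\mathbb E\xi^2<1/6$.

*Compressive sensing.* Take $N=\lceil n^{1/2+\alpha}\rceil$, $k=1$ and $p=J$. Let $S=\xi e_T$, where $e_j$ is the $j$th coordinate vector. The columns of $X$ are the $u_j$, padded with zeros to length $n$. Then

$$C_{cs}\le\tfrac12\operatorname{tr}K=\tfrac N2\,\mathbb E\xi^2<N/12,$$

so $R-C_{cs}>N/24$. Also $\Delta\le\frac12\max|x|^2=2N$.

Decode to the nearest of the vectors $2Xe_j$. Given $\xi=2$, a competitor that differs from the truth in $h$ samples is at distance $4\sqrt h$ from it. That competitor is preferred with probability $\Pr[\mathcal N(0,1)\ge2\sqrt h]\le e^{-2h}$. Since $h\ge N/4$, the conditional error is at most $Je^{-N/2}\to0$. Hence $1-P_e\ge1/40-o(1)$. ∎

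*Matrix completion.* Take $m=n=N$ and the rank-one source $S=\xi u_T\mathbf 1^t$, quantized to $2u_T\mathbf 1^t$. Draw the positions independently and uniformly, and let $Q_z=\mathbb E[S_zS_z^t]$. As above, $R-C_{mr}>n/24$ for every $z$.

Each sample distinguishes a given competitor from the truth with probability at least $1/4$. Therefore

$$\mathbb Ee^{-2h}\le\big(\tfrac34+\tfrac14e^{-2}\big)^n\le e^{-n/5}.$$

Since $Je^{-n/5}\to0$, nearest-neighbor decoding again has $1-P_e\ge1/40-o(1)$. This holds on average over $Z$, and hence for some $z$.

*Model selection.* Take $p=\lceil e^{n/25}\rceil$ and a uniform edge $T=\{i,j\}$. Let $\Gamma=I+\rho(e_ie_j^t+e_je_i^t)$, where, independently of $T$, $\rho=3/4$ with probability $1/40$ and $\rho=1/10$ otherwise. Then $R=2n/25-O(1)$. Since $\bar\Gamma$ has unit diagonal, $\det\bar\Gamma\le1$, and so

$$C_{gm}\le-\tfrac n2\,\mathbb E\log(1-\rho^2)<n/50.$$

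In Frobenius norm, $\Gamma-I$ is bounded and $\bar\Gamma-I$ tends to zero. Thus $v$ is bounded and $nA/(R-C_{gm})^2\to0$.

Now select the pair $\{a,b\}$ that minimizes $\sum_{l=1}^n(Y_{l,a}-Y_{l,b})^2$. Given $\rho=3/4$, this sum has law $\frac12\chi_n^2$ for the true pair, so it is below $n$ with probability tending to one. For every other pair it has law $2\chi_n^2$, and the Chernoff bound gives

$$\Pr[2\chi_n^2\le n]\le(\sqrt e/2)^{n/2}\le e^{-0.09n}.$$

There are $O(e^{0.08n})$ pairs, so once more $1-P_e\ge1/40-o(1)$.
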